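\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\av}[1]{\langle #1\rangle}
\let\leq\leqslant
\let\geq\geqslant
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{\textit{What can Shares Guess?} Guessing Advantage of a Masked Secret vs. Leakages of its Shares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A uniform secret in an Abelian group of order $M$ is split into $d\geq2$ additive shares that leak independently. We ask how large the guessing advantage on the secret can be, given the information leaked by each share.
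For Boolean masking, guessing entropy and Shannon information, we find the optimal bound at all leakage levels.
For every group of even order, every guessing moment $\rho>0$ and every Rényi order $0<\alpha<\infty$, we find it in closed form when the leakages are below a threshold that depends on neither $M$ nor $d$. The worst case is one noisy bit per share.
For groups of odd order we find it to first order for small leakages, where it decays faster by a factor $\sqrt2$ per share.
Finally, given the guessing advantages on the shares, random probing is the worst leakage: at all levels for Boolean masking, and up to an explicit level for groups of even or prime order.
\end{abstract}

\section{Introduction}

\emph{Masking}~\cite{chari} is a standard way of making side-channel leakage small. A secret $K$, uniform in an Abelian group of order $M$, is stored as a sum $K=X_1+\cdots+X_d$ of random \emph{shares}, and the adversary only sees a separate leakage $Y_i$ of each share. The remaining search effort is measured by the guessing entropy $G=G_1$~\cite{massey} or by the guessing moments $G_\rho$~\cite{arikan}. The effort saved by observing $\bY=(Y_1,\ldots,Y_d)$ is the \emph{guessing advantage}
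\begin{equation}
\Delta G_\rho(K;\bY)\triangleq G_\rho(K)-G_\rho(K|\bY).
\end{equation}

Béguinot and Rioul~\cite{BR} found the optimal bound on this advantage in terms of the $\alpha$-information $I_\alpha(K;\bY)$ for an arbitrary side channel. For $\alpha=\rho=1$ and small leakages (in nats) it reads
\begin{equation}\label{eq:BR}
\Delta G(K;\bY)\lesssim\sqrt{\tfrac{M^2-1}{6}}\sqrt{I(K;\bY)}.
\end{equation}
For a masked secret, however, the channel is not arbitrary, and what an evaluator can readily measure is the leakage $I_i$ of each share~\cite{DFS15}. This raises a question that does not seem to have been studied: \emph{What is the largest guessing advantage compatible with given leakages of the shares, and which leakages attain it?}

The available method is to bound $I(K;\bY)$ first. Bounds proportional to $\prod_i 2I_i$ were given in~\cite{ito,MRS}. For $M=2^n$ they were sharpened in~\cite{cosade} using Mrs.~Gerber's lemma~\cite{WZ,JA}. Rényi versions exist for $M=2$~\cite{hirche}, for $\alpha=2$~\cite{liu} and for $\alpha=\infty$~\cite{maxleak}. Inserting the bound of~\cite{cosade} into~\eqref{eq:BR} gives
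\begin{equation}\label{eq:chain}
\Delta G(K;\bY)\lesssim\sqrt{\tfrac{M^2-1}{12}}\,\prod_{i}\sqrt{2I_i}.
\end{equation}
Both steps are optimal, but they have different extremal channels when $M>2$, and~\eqref{eq:chain} turns out not to be attained. Another line of work shows that masking modulo a prime remains effective at low noise~\cite{DFS16,BDIR,MMMS,FMMOS}. It does not give optimal bounds on guessing.

In this paper, we bound the guessing advantage directly. For $d\geq2$ and small leakages, the optimal replacement for~\eqref{eq:chain} depends on the group:
\begin{equation}\label{eq:summary}
\frac M4\prod_i\sqrt{2I_i}\quad\text{($M$ even)},\qquad\qquad
\frac{4M}{\pi^2}\prod_i\sqrt{I_i}\quad\text{($M$ a large prime)}.
\end{equation}
The gain over~\eqref{eq:chain} is a constant factor in the first case, and is exponential in $d$ in the second.

Theorem~\ref{th:bool} gives the whole optimal bound for Boolean masking and $\alpha=\rho=1$. Theorem~\ref{th:main}, our main result, treats small leakages in all finite Abelian groups and for all $\alpha,\rho\in(0,\infty)$. It is exact when $M$ is even and first-order when $M$ is odd. Theorem~\ref{th:prime} extends the second bound in~\eqref{eq:summary} to all leakage levels, at the cost of a factor $1+O(M^{-2})$ per share. Theorem~\ref{th:probing} is a Mrs.~Gerber's lemma for guessing entropy itself. Our tools from earlier work are two rearrangement inequalities~\cite{lev,HRY} and the Lebedev--Milin inequality~\cite{duren}.

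\section{Notations}

Let $\cG$ be an Abelian group of order $M\geq2$. The shares $X_i$ are uniform on $\cG$, the leakages $Y_i$ are arbitrary random variables, and the pairs $(X_i,Y_i)$ are independent. Thus the posterior pmf of $K=\sum_iX_i$ is the convolution $p_{X_1|Y_1}*\cdots*p_{X_d|Y_d}$. \emph{Boolean masking} is the case $\cG=\{0,\ldots,M-1\}$, $M=2^n$, with bitwise addition $\oplus$. A bound is \emph{optimal} if it equals the supremum over all channels $X_i\to Y_i$ that meet the constraints.

We write $\av f$ for the uniform average of $f$ on $\cG$, and $\|f\|_\alpha\triangleq\av{|f|^\alpha}^{1/\alpha}$. The Fourier coefficient at a character $\chi$ is $\hat f(\chi)\triangleq\av{f\bar\chi}$. Nontrivial real ($\pm1$-valued) characters exist iff $M$ is even.

A \emph{ranking} is a bijection $\sigma:\cG\to\{1,\ldots,M\}$. For a pmf $p$ let $G_\rho(p)\triangleq\min_\sigma\sum_xp(x)\sigma(x)^\rho$ and $\Delta G_\rho(p)\triangleq G_\rho(M)-G_\rho(p)$, where $G_\rho(m)\triangleq\frac1m\sum_{r=1}^mr^\rho$. Averaging over the posterior $p=p_{X|Y}$ gives $G_\rho(X|Y)$ and $\Delta G_\rho(X;Y)$. For real $f$, the classical formula for Gini's mean difference is
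\begin{equation}\label{eq:gini}
\Gamma(f)\triangleq\max_\sigma\sum_x\bigl(\tfrac{M+1}2-\sigma(x)\bigr)f(x)=\tfrac14\sum_{x,x'}|f(x)-f(x')|.
\end{equation}
Hence $\Delta G(p)=\Gamma(p)$, where $\Gamma$ is a permutation-invariant seminorm that vanishes on constants.

Logarithms are natural. For uniform $X$, with Arimoto's conditional entropy~\cite{arimoto},
\begin{equation}
I_\alpha(X;Y)\triangleq\log M-H_\alpha(X|Y)=\tfrac{\alpha}{\alpha-1}\log\E\,\|Mp_{X|Y}\|_\alpha,
\end{equation}
which is the mutual information $I(X;Y)$ at $\alpha=1$. Let $C_\alpha(t)$ be its value for a binary symmetric channel of \emph{bias} $t\in[0,1]$, that is, of crossover probability $\frac{1-t}2$. Let $\delta_\alpha:[0,\log2]\to[0,1]$ be the inverse of $C_\alpha$, so that $\delta_\alpha(I)\sim\sqrt{2I/\alpha}$ as $I\to0$. For $C=C_1$ one has $C'(t)=\operatorname{artanh}t$ and $C(t)\geq t^2/2$.

Let $R_i\in\{0,\ldots,M-1\}$ be the number of wrong guesses in an optimal search for $X_i$ given $Y_i$. Since $H(R_i)\geq H(R_i|Y_i)=H(X_i|Y_i)$,
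\begin{equation}\label{eq:HR}
\log M-H(R_i)\leq I(X_i;Y_i).
\end{equation}
Every pmf is a mixture, over $\ell$, of the uniform pmfs on its $\ell$ most likely values. Draw $L_i$ according to the weights of this mixture for $p_{X_i|Y_i}$, independently for each $i$. If $\sU_\ell$ is the uniform pmf on $\{0,\ldots,\ell-1\}$, then $R_i$ has pmf $\E\,\sU_{L_i}$ and $G(X_i|Y_i)=\frac{1+\E L_i}2$.

\section{Optimal Upper Bound on $\Delta G_\rho(K;\bY)$ vs. $I_\alpha(X_i;Y_i)$}

\subsection{$\Delta G(K;\bY)$ vs. $I(X_i;Y_i)$ for Boolean Masking}

\begin{theorem}\label{th:bool}
For Boolean masking with $d\geq1$ shares and $I(X_i;Y_i)\leq I_i$, the optimal bound is
\begin{equation}\label{eq:bool}
\Delta G(K;\bY)\leq\frac M2\max\Bigl\{\sum_{j=1}^n2^{-j}\prod_{i=1}^dt_{ij}\ :\ t_{ij}\in[0,1],\ \sum_{j=1}^nC(t_{ij})\leq I_i\text{ for all }i\Bigr\}.
\end{equation}
It is attained when the bits of the shares leak through independent binary symmetric channels of biases $t_{ij}$. If $d\in\{1,2\}$ and all $I_i=I<\log M$, it is the parametric curve, for $\lambda\geq0$,
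\begin{equation}\label{eq:param}
\begin{cases}
\Delta G=\frac M2\sum_{j=1}^n2^{-j}t_j^d\\
I=\sum_{j=1}^nC(t_j)
\end{cases}
\end{equation}
where $t_j$ is the largest root of $t=\tanh(2^{-j}\lambda t^{d-1})$.
\end{theorem}

We need the following known inequality. The prime case is due to Lev~\cite{lev} (see also~\cite[Lemma~6.3]{MWW}), and the Boolean case to Huczynska, Rakhmonov and Yip~\cite{HRY}.

\begin{lemma}[Rearrangement]\label{lem:rearr}
Let $\cG$ be the Boolean group, or $\mathbb Z_M$ with $M$ an odd prime. The convolution of the uniform pmfs on any sets of sizes $\ell_1,\ldots,\ell_d$ is majorized by $\sU_{\ell_1}*\cdots*\sU_{\ell_d}$. In the Boolean case the latter pmf is nonincreasing.
\end{lemma}

\begin{IEEEproof}[Proof in the Boolean case, for completeness]
For $v\neq0$, the $x$ with $x<x\oplus v$ form a subgroup $V$ of index two. On $V$ put $p^\pm(x)=p(x)\pm p(x\oplus v)$, so that $(p*q)^\pm=p^\pm*q^\pm$. Sorting the two values of $p$ in every pair $\{x,x\oplus v\}$ replaces $p^-$ by $|p^-|$. Sort all factors in this way. Since $|p_1^-*\cdots*p_d^-|\leq|p_1^-|*\cdots*|p_d^-|$, each pair of values of the convolution keeps its sum while its difference can only widen. So the convolution goes up in the majorization order.

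A pmf is nonincreasing iff $p^-\geq0$ for all $v$, and convolution preserves this property. Each sorting that changes a factor decreases the sum of the means of the factors. After finitely many steps they are therefore all nonincreasing.
\end{IEEEproof}

Since $\Delta G$ is convex and symmetric, it follows in both cases of the lemma that
\begin{equation}\label{eq:lists}
\Delta G(K;\bY)\leq\E\,D(L_1,\ldots,L_d),\qquad D(\ell_1,\ldots,\ell_d)\triangleq\Delta G(\sU_{\ell_1}*\cdots*\sU_{\ell_d}).
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{th:bool}]
For a nonincreasing pmf, $\Delta G$ is $\frac{M-1}2$ minus the mean. Write $R_i=\sum_j2^{n-j}R_{ij}$ in binary. Then~\eqref{eq:lists} becomes
\begin{equation}
\Delta G(K;\bY)\leq\tfrac{M-1}2-\E(R_1\oplus\cdots\oplus R_d)=\frac M2\sum_j2^{-j}\prod_i\E(-1)^{R_{ij}}.
\end{equation}
Put $t_{ij}=|\E(-1)^{R_{ij}}|$. By subadditivity of entropy and~\eqref{eq:HR}, $\sum_jC(t_{ij})\leq\log M-H(R_i)\leq I_i$. This proves~\eqref{eq:bool}.

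Conversely, let $Y_i=X_i\oplus\xi_i$, where $\xi_i$ has independent bits of biases $t_{ij}$. Then $I(X_i;Y_i)=\sum_jC(t_{ij})$. Trying $Y_1\oplus\cdots\oplus Y_d\oplus r$ for $r=0,1,\ldots$ makes $\xi_1\oplus\cdots\oplus\xi_d$ wrong guesses, which attains the bound.

For $d=2$ and $I_1=I_2$ we may take $t_{1j}=t_{2j}$, since $2t_{1j}t_{2j}\leq t_{1j}^2+t_{2j}^2$. For $d\leq2$ the ratio $\operatorname{artanh}(t)/t^{d-1}$ increases strictly to $+\infty$. Hence $t_j$ is the unique maximizer of $\frac\lambda d2^{-j}t^d-C(t)$ on $[0,1]$. Summing over $j$ shows that $(t_j)$ is the unique maximizer of $\sum_j2^{-j}t_j^d$ for its own value of $I$. Each $t_j$ goes continuously from $0$ to $1$ as $\lambda$ grows, so every $I<\log M$ is reached.
\end{IEEEproof}

\begin{remark}
For $d=1$, the identity $\tanh x=2\coth2x-\coth x$ turns~\eqref{eq:param} into $\Delta G=\frac12(M\coth\lambda-\coth\frac\lambda M)$. This is~\cite[Thm.~1]{BR}, whose truncated geometric pmf has independent bits, all of which leak. For $d=2$, bit $j$ leaks only when $\lambda>2^j$. Masking thus concentrates the worst leakage on a few bits, which appear one at a time as $I$ grows.
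\end{remark}

\begin{corollary}\label{cor:bool}
Let $t^*\approx0.9575$ be the positive root of $t=\tanh2t$, and let $I^*=C(t^*)$, which is about $0.85$ bit. For Boolean masking with $d\geq2$, if all $I_i\leq\log2$ and two of them are at most $I^*$, the optimal bound is
\begin{equation}\label{eq:onebit}
\Delta G(K;\bY)\leq\frac M4\prod_i\delta_1(I_i).
\end{equation}
This inequality fails for $d=2$, $M\geq4$ and $I^*<I_1=I_2\leq\log 2$. For $d\geq2$ and arbitrary $I_i$, $\Delta G(K;\bY)\leq\frac M4\prod_i\sqrt{2I_i}$.
\end{corollary}

\begin{IEEEproof}
In~\eqref{eq:param} with $d=2$, $I\leq I^*$ means $\lambda\leq4$, where only $t_1$ can be nonzero. Thus $\sum_j2^{-j}t_{ij}^2\leq\frac12\delta_1(I_i)^2$ for every feasible row with $I_i\leq I^*$. Apply the Cauchy--Schwarz inequality to two such rows, and $t_{ij}\leq\delta_1(I_i)$ to the others. Equality holds for $t_{i1}=\delta_1(I_i)$. For $I>I^*$ and $n\geq2$, the unique maximizer has $t_2>0$. The last bound follows in the same way from $\sum_jt_{ij}^2\leq2I_i$.
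\end{IEEEproof}

\subsection{$\Delta G_\rho(K;\bY)$ vs. $I_\alpha(X_i;Y_i)$ in Any Abelian Group}

The preceding proof uses three special facts: a rearrangement inequality, a cost that is linear in the bits, and subadditivity of entropy. Formula~\eqref{eq:onebit} nevertheless has an exact counterpart without any of them. Define
\begin{equation}
c_\rho(\cG)\triangleq\max_\sigma\max_{\chi\neq1}\bigl|\widehat{\sigma^\rho}(\chi)\bigr|.
\end{equation}

\begin{theorem}\label{th:main}
Let $\alpha,\rho\in(0,\infty)$, $d\geq2$, and $I_\alpha(X_i;Y_i)\leq I_i$ for all $i$.

(a) There is $\epsilon>0$, depending only on $\alpha$ and $\rho$, such that if $M$ is even and all $I_i\leq\epsilon$, the optimal bound is
\begin{equation}\label{eq:even}
\Delta G_\rho(K;\bY)\leq\bigl(G_\rho(M)-G_\rho(M/2)\bigr)\prod_{i=1}^d\delta_\alpha(I_i).
\end{equation}

(b) For $0<\eta<1$ there is $\epsilon>0$, depending only on $\alpha$, $\rho$ and $\eta$, such that if $M$ is odd and all $I_i\leq\epsilon$,
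\begin{equation}\label{eq:odd}
\Delta G_\rho(K;\bY)\leq2c_\rho(\cG)\,(1+\eta)^d\prod_{i=1}^d\sqrt{I_i/\alpha},
\end{equation}
and some admissible channels satisfy the reverse inequality with $1-\eta$ in place of $1+\eta$.
\end{theorem}

The proof rests on two lemmas. The first shows that, for even $M$, a ranking can be strongly correlated with only one character. Let $\omega\in(0,\frac1{16}]$ be the minimum of $(x+\frac1{16})^\rho-x^\rho$ over $0\leq x\leq\frac{15}{16}$. If two numbers in $[0,M]$ differ by at least $M/16$, their $\rho$th powers differ by at least $\omega M^\rho$.

\begin{lemma}[Spectrum of a Ranking]\label{lem:spec}
Let $c=c_\rho(\cG)$. Then $c\geq\omega M^\rho/8$. If $M$ is even, then $c=G_\rho(M)-G_\rho(M/2)$, and for each $\sigma$ at most one $\chi\neq1$ has $|\widehat{\sigma^\rho}(\chi)|>(1-\frac\omega{25})c$. Such a $\chi$ is real.
\end{lemma}

\begin{IEEEproof}
Take $h=\operatorname{Re}\chi$ with $\chi\neq1$, and let $\sigma$ list $\cG$ by increasing $h$. Let $U,U'$ be independent and uniform. From $\av h=0$, $\av{h^2}\geq\frac12$ and $|h|\leq1$ we get $\E|h(U)-h(U')|\geq\frac12$. The event $0<|\sigma(U)-\sigma(U')|<M/16$ has probability at most $\frac18$. Therefore
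\begin{equation}
c\geq\av{\sigma^\rho h}=\tfrac12\E\bigl[|\sigma(U)^\rho-\sigma(U')^\rho|\,|h(U)-h(U')|\bigr]\geq\tfrac12\omega M^\rho\bigl(\tfrac12-\tfrac28\bigr).
\end{equation}

Now let $M$ be even, let $\sigma$ be any ranking, and put $T_0=\sigma^\rho-(\frac{M+1}2)^\rho$. For $\chi\neq1$,
$|\widehat{\sigma^\rho}(\chi)|=|\hat T_0(\chi)|\leq\|T_0\|_1=G_\rho(M)-G_\rho(M/2)$.
Equality holds if $\chi$ is real and $\sigma$ lists its kernel first. So $c=\|T_0\|_1$.

For distinct nontrivial $\chi,\chi'$, the mean of $|\hat T_0(\chi)|$ and $|\hat T_0(\chi')|$ equals $\av{T_0h}$ for some $h=\frac12(z\bar\chi+z'\bar\chi')$ with $|z|=|z'|=1$. Here $|h|\leq1$ and $\|h\|_1\leq\|h\|_2=1/\sqrt2$. At most $M/4$ integers are at distance less than $M/16$ from $\frac{M+1}2$ (none if $M\leq8$). So $|T_0|\geq\omega M^\rho$ on at least three quarters of $\cG$, and
\begin{equation}
c-\av{T_0h}\geq\av{|T_0|(1-|h|)}\geq\omega M^\rho\bigl(\tfrac34-\tfrac1{\sqrt2}\bigr)\geq\tfrac{\omega}{25}c.
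\end{equation}
The exceptional character is real because $\chi$ and $\bar\chi$ give the same modulus.
\end{IEEEproof}

A Taylor expansion around the uniform pmf would give a threshold that depends on $M$, because a posterior with little information may still have high peaks. The second lemma separates the peaks from the rest.

\begin{lemma}[Clipping]\label{lem:clip}
Given $\alpha\in(0,\infty)$, $\theta\in[\frac12,1)$ and $B\geq1$, there are $\tau\in(0,1)$ and $\epsilon>0$ with the following property in every $\cG$. For a pmf $p$, write $f=Mp-1=u+w$ with $u=\max(-\tau,\min(\tau,f))$. Let $a$ be the maximum of $|\hat u(\chi)|$ over real $\chi\neq1$, with $a=0$ if $M$ is odd. Set
\begin{equation}
\nu_0(p)=\sqrt{\theta\|u\|_2^2+(1-\theta)a^2},\qquad\nu(p)=\nu_0(p)+B\|w\|_1.
\end{equation}
If $X$ is uniform and $I_\alpha(X;Y)\leq I\leq\epsilon$, then $\E\,\nu(p_{X|Y})\leq\delta_\alpha(I)$.
\end{lemma}

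\begin{IEEEproof}
Let $\Phi$ be the continuous convex function on $[-1,\infty)$ with $\Phi(0)=\Phi'(0)=0$ and $\Phi''(x)=(1+x)^{\alpha-2}$. Put $\psi(s)=\frac12(\Phi(s)+\Phi(-s))$. Choose $\tau$ so small that $m\leq\Phi''\leq m/\theta\leq2m$ on $[-\tau,\tau]$ for some $m>0$. Then $0\leq\psi'(s)\leq ms/\theta$ on $[0,\tau]$.

Write $u=u_0+v$, where $u_0=\pm a\chi$ is the orthogonal projection of $u$ on a real character attaining $a$ ($u_0=0$ if $M$ is odd). Then $\nu_0^2=a^2+\theta\|v\|_2^2\leq\tau^2$, and pointwise
\begin{equation}
\Phi(f)\geq\Phi(u)+m\tau|w|\geq\Phi(u_0)+\Phi'(u_0)v+\tfrac m2v^2+m\tau|w|.
\end{equation}
The function $\Phi'(u_0)$ is a multiple of $u_0$ plus the constant $\frac12(\Phi'(a)+\Phi'(-a))$, whose modulus is at most $m\tau/2$. Also $\av{u_0v}=0$ and $\av v=-\av w$. Averaging gives
\begin{equation}
\av{\Phi(f)}\geq\psi(a)+\tfrac m2\|v\|_2^2+\tfrac{m\tau}2\|w\|_1\geq\psi(\nu_0)+\tfrac{m\tau}2\|w\|_1,
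\end{equation}
where the last step uses $\psi(\nu_0)-\psi(a)\leq\frac m{2\theta}(\nu_0^2-a^2)$. Let $s_0=\frac\tau{4B}$. The function $\psi(\min(\cdot,s_0))$ is $\frac{m\tau}{2B}$-Lipschitz on $[0,\infty)$, so
\begin{equation}\label{eq:Phi}
\av{\Phi(f)}\geq\psi(\min(\nu,s_0)).
\end{equation}

To pass to conditional entropies, put $J(p)=\frac{\|Mp\|_\alpha-1}{\alpha-1}$, or $J(p)=\av{\Phi(f)}$ if $\alpha=1$. Since $\|Mp\|_\alpha^\alpha=1+\alpha(\alpha-1)\av{\Phi(f)}$, this is an increasing function of $\av{\Phi(f)}$, the same for all groups. Let $J_{\rm b}(s)$ be its value at the binary pmf $(\frac{1+s}2,\frac{1-s}2)$. Then~\eqref{eq:Phi} reads $J(p)\geq J_{\rm b}(\min(\nu,s_0))$.

The function $J_{\rm b}$ is convex, by Minkowski's inequality for $\alpha>1$, its reverse for $\alpha<1$, and $J_{\rm b}=C$ for $\alpha=1$. It is smooth and strictly increasing on $[0,1)$, with $J_{\rm b}(0)=J_{\rm b}'(0)=0$. Also $\nu\leq1+2B$, since $\|w\|_1\leq\|f\|_1\leq2$. Choose $\epsilon$ so small that $J_{\rm b}(\delta)+(1+2B)J_{\rm b}'(\delta)\leq J_{\rm b}(s_0)$ for all $\delta\leq\delta_\alpha(\epsilon)$. The tangent at such a $\delta$ lies below $J_{\rm b}(\min(\cdot,s_0))$ on $[0,1+2B]$. Thus, for every $p$,
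\begin{equation}
J(p)\geq J_{\rm b}(\delta)+J_{\rm b}'(\delta)(\nu(p)-\delta).
\end{equation}
For $\delta=\delta_\alpha(I)$, the hypothesis says that $\E J(p_{X|Y})\leq J_{\rm b}(\delta)$. Taking expectations proves the lemma for $I>0$. For $I=0$ the posterior is uniform and $\nu=0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Let $c=c_\rho(\cG)$ and $B=16/\omega$, so that $M^\rho\leq Bc/2$ by Lemma~\ref{lem:spec}. If $M$ is even, take $\theta=1-\frac\omega{25}$, $\gamma=1$ and $c'=c$. If $M$ is odd, take $\theta\in[\frac12,1)$ with $\theta>(1+\eta)^{-2}$, $\gamma=1/\sqrt{2\theta}$ and $c'=2c$. In both cases $\gamma\geq1/\sqrt{2\theta}$ and $\gamma B\geq1$. We claim that for all pmfs $p_i$,
\begin{equation}\label{eq:multi}
\Delta G_\rho(p_1*\cdots*p_d)\leq c'\prod_i\gamma\,\nu(p_i).
\end{equation}

Let $\sigma$ be an optimal ranking and $T=G_\rho(M)-\sigma^\rho$, so that $\av T=0$ and $|T|\leq M^\rho$. The left side of~\eqref{eq:multi} is $\av{T\cdot(f_1\star\cdots\star f_d)}$, where $f_i=Mp_i-1$ and $f\star g=\frac1Mf*g$. Expanding $f_i=u_i+w_i$ gives $2^d$ terms. It suffices to bound the term whose $u$-factors are indexed by $S$ by
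\begin{equation}\label{eq:term}
c'\prod_{i\in S}\gamma\nu_0(p_i)\prod_{i\notin S}\gamma B\|w_i\|_1.
\end{equation}
Note that $\|u\|_1\leq\|u\|_2\leq\nu_0/\sqrt\theta\leq\sqrt2\gamma\nu_0$.

If $|S|\leq1$, the term is at most $M^\rho$ times the product of the $1$-norms of its factors. As $d\geq2$, there is a $w$-factor, and~\eqref{eq:term} follows from $\sqrt2M^\rho\leq c'\gamma B$.

If $|S|\geq2$, the term is at most $\sum_{\chi\neq1}|\hat T(\chi)|\prod_{i\in S}|\hat u_i(\chi)|\prod_{i\notin S}\|w_i\|_1$ by Parseval's identity. For $\chi\neq1$ we have $|\hat u(\chi)|\leq\gamma\nu_0$. Indeed $|\hat u(\chi)|\leq a\leq\nu_0$ if $\chi$ is real, and $2|\hat u(\chi)|^2\leq\|u\|_2^2$ otherwise. Use this for all $u$-factors but two. By the Cauchy--Schwarz inequality it remains to check that
\begin{equation}
\sum_{\chi\neq1}|\hat T(\chi)|\,|\hat u(\chi)|^2\leq c'\gamma^2\nu_0^2.
\end{equation}
For odd $M$ the sum is at most $c\|u\|_2^2=c\nu_0^2/\theta$. For even $M$ it is at most $\theta c\|u\|_2^2+(1-\theta)ca^2=c\nu_0^2$ by Lemma~\ref{lem:spec}. This proves~\eqref{eq:multi}.

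By independence and Lemma~\ref{lem:clip}, $\Delta G_\rho(K;\bY)\leq c'\prod_i\gamma\delta_\alpha(I_i)$. For even $M$ this is~\eqref{eq:even}. For odd $M$ we have $\gamma\delta_\alpha(I)\sim\sqrt{I/(\alpha\theta)}$, which gives~\eqref{eq:odd} after decreasing $\epsilon$.

For the converse, let $Y_i=X_i-\xi_i$ with independent noises $\xi_i$. The posteriors of $X_i$ and $K$ are translates of the pmfs of $\xi_i$ and $\sum_i\xi_i$.

If $M$ is even, take a real $\chi\neq1$ and $Mp_{\xi_i}=1+\delta_\alpha(I_i)\chi$, so that $I_\alpha(X_i;Y_i)=I_i$. The sum has pmf $(1+\delta\chi)/M$ with $\delta=\prod_i\delta_\alpha(I_i)$. Its guessing moment is $(1-\delta)G_\rho(M)+\delta G_\rho(M/2)$, which gives equality in~\eqref{eq:even}.

If $M$ is odd, take $(\sigma,\chi)$ attaining $c$ and $Mp_{\xi_i}=1+2s_i\operatorname{Re}(z_i\chi)$, with $|z_i|=1$ and $s_i=(1-\eta)\sqrt{I_i/\alpha}$. Then $I_\alpha(X_i;Y_i)=\alpha s_i^2+O(s_i^3)$ uniformly in $\cG$, which is at most $I_i$ for small $\epsilon$. As $\chi\neq\bar\chi$, the sum has a pmf of the same form, with parameters $\prod_is_i$ and $\prod_iz_i$. For suitable phases, $\sigma$ achieves the advantage $2c\prod_is_i$.
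\end{IEEEproof}

\begin{remark}
For $d=1$, the coefficient of $\sqrt{2I/\alpha}$ in~\cite[Cor.~1]{BR} is the standard deviation of $\sigma^\rho$. For $d\geq2$ and even $M$, it is replaced by the mean absolute deviation of $\sigma^\rho$ from its median, and the extremal channel is the binary one of~\cite[Ex.~1]{BR}, applied to one bit of each share.
\end{remark}

\begin{example}[Prime Order]\label{ex:prime}
Let $M$ be an odd prime and $x_k\triangleq\frac{\pi k}{2M}$. By~\eqref{eq:gini}, $c_1(\mathbb Z_M)=\max_\phi\Gamma(h_\phi)/M$ with $h_\phi(y)=\cos(\frac{2\pi y}M+\phi)$. Now
$|h_\phi(y)-h_\phi(y')|=2|\sin(\frac{\pi(y+y')}M+\phi)|\,|\sin\frac{\pi(y-y')}M|$,
and $(y+y',y-y')$ runs over $\mathbb Z_M^2$. The sum $\sum_y|\sin(\frac{\pi y}M+\phi)|$ has period $2x_1$ in $\phi$ and equals $\cos(\phi-x_1)/\sin x_1$ on $[0,2x_1]$. Hence
\begin{equation}
2c_1(\mathbb Z_M)=\frac{\cos x_1}{M\sin^2x_1}=\frac{4M}{\pi^2}\bigl(1-O(M^{-2})\bigr).
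\end{equation}
For $M=3329$ and eight weakly leaking shares, the worst value of $\Delta G/M$ is about ten times smaller than in any group of even order with the same information per share.
\end{example}

\subsection{$\Delta G(K;\bY)$ vs. $I(X_i;Y_i)$ for Prime Masking}

For prime order and $\alpha=\rho=1$, the restriction to small leakages can be removed at little cost.

\begin{theorem}\label{th:prime}
Let $M$ be an odd prime, $d\geq2$ and $\kappa=\frac{\pi/M}{\sin(\pi/M)}$. For arbitrary leakages,
\begin{equation}\label{eq:prime}
\Delta G(K;\bY)\leq\frac{4M}{\pi^2}\,\kappa^d\prod_{i=1}^d\sqrt{I(X_i;Y_i)}.
\end{equation}
For fixed $d$, the constant is optimal up to a factor $1+O(M^{-2})$.
\end{theorem}

Note that $\kappa<1.21<\sqrt2$ for every odd prime. We first compute the function $D$ in~\eqref{eq:lists}.

\begin{lemma}[Sums of Intervals]\label{lem:D}
For an odd prime $M$,
\begin{equation}\label{eq:D}
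D(\ell_1,\ldots,\ell_d)=\frac1M\sum_{\substack{0<k<M\\k\text{ odd}}}\cot^2x_k\prod_{i=1}^d\frac{\sin2\ell_ix_k}{\ell_i\sin2x_k}.
\end{equation}
Moreover, for $d\geq2$ and fixed $\ell_2,\ldots,\ell_d$, the function $D(\cdot,\ell_2,\ldots,\ell_d)$ is a nonnegative combination of the functions $D(\cdot,\ell)$, $1\leq\ell<M$.
\end{lemma}

\begin{IEEEproof}
Double and center the intervals: let the $S_i$ be independent and uniform on $\{1-\ell_i,3-\ell_i,\ldots,\ell_i-1\}\subset\mathbb Z_{2M}$. Then $S=\sum_iS_i$ lies in one parity class, where its pmf is a relabeling of $\sU_{\ell_1}*\cdots*\sU_{\ell_d}$. Let $|s|\leq M$ be the circular distance to $0$. The overlap of two arcs is a nonincreasing function of the distance between their centers. By induction, the pmf of $S$ is therefore a nonincreasing function of $|s|$ on its class, that is, a mixture of uniform pmfs on centered arcs.

For $0<|s|<M$, the points $\pm s$ are found after $|s|-1$ and $|s|$ wrong guesses. The points $0$ and $M$ take $0$ and $M-1$. Hence $D=\E\,W(S)$ with
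\begin{equation}
W(s)=\tfrac M2-|s|-\tfrac12e(s),\qquad e(s)=\mathbf 1_{s=0}-\mathbf 1_{s=M}=\frac1M\sum_{\substack{0<k<2M\\k\text{ odd}}}\cos2x_ks.
\end{equation}
The function $\frac M2-|s|$ has zero mean on $\mathbb Z_{2M}$ and second difference $-2e(s)$. Taking second differences multiplies $\cos2x_ks$ by $-4\sin^2x_k$. So $W(s)=\frac1{2M}\sum_k\cot^2x_k\cos2x_ks$ over the same $k$. The term $k=M$ vanishes, and pairing $k$ with $2M-k$ gives~\eqref{eq:D}.

For the last claim, decompose the pmf of $S_2+\cdots+S_d$ into centered arcs and use the linearity of $\E\,W(S)$. An arc that fills its class contributes zero.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:prime}]
Write $I_i=I(X_i;Y_i)$. Given $L_i$, let $\Theta_i$ be uniform on $[-\frac{\pi L_i}M,\frac{\pi L_i}M]$. Its density with respect to $\frac{d\vartheta}{2\pi}$ on $[-\pi,\pi]$ is $M\,\mathbb P(R_i=\lfloor M|\vartheta|/\pi\rfloor)$. By~\eqref{eq:HR}, its divergence from the uniform law is at most $I_i$.

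The Lebedev--Milin inequality~\cite[\S5.1]{duren} states that $\log\int e^{\phi}\frac{d\vartheta}{2\pi}\leq\sum_kk|a_k|^2$ for every trigonometric polynomial $\phi=2\operatorname{Re}\sum_{k\geq1}a_ke^{\mathrm ik\vartheta}$. The Gibbs inequality gives $\E\,\phi(\Theta_i)\leq I_i+\log\int e^\phi\frac{d\vartheta}{2\pi}$. Put $b_i(k)=\E\cos k\Theta_i$ and choose $a_k=b_i(k)/k$ for $k<M$. We obtain
\begin{equation}\label{eq:LM}
\sum_{0<k<M}b_i(k)^2/k\leq I_i.
\end{equation}

By~\eqref{eq:lists} and~\eqref{eq:D}, $\Delta G(K;\bY)\leq\frac1M\sum_k\cot^2x_k\prod_i\beta_i(k)$, summed over odd $k<M$, where
\begin{equation}
\beta_i(k)=\E\,\frac{\sin2L_ix_k}{L_i\sin2x_k}=\frac{2x_k}{\sin2x_k}\,b_i(k).
\end{equation}
The ratio $|\sin2\ell x_k/\sin2x_k|$ is the modulus of a sum of $\ell$ distinct $M$th roots of unity, which is largest when they are consecutive. So $|\beta_i(k)|\leq\beta_i(1)=\kappa b_i(1)\leq\kappa\sqrt{I_i}$. Using this for $i\geq3$, and setting $F(x)=x^3/\sin^4x$,
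\begin{equation}
\Delta G(K;\bY)\leq\frac1M\Bigl(\prod_{i\geq3}\kappa\sqrt{I_i}\Bigr)\sum_k\frac{F(x_k)}{x_1}\cdot\frac{|b_1(k)b_2(k)|}k.
\end{equation}

Here $F(x_k)\leq F(x_1)$. Indeed $(\log F)''=4/\sin^2x-3/x^2>0$, so $F$ is largest on $[x_1,\frac\pi2]$ at an endpoint, and $F(x_1)\geq\frac{2M}\pi>\frac{\pi^3}8=F(\frac\pi2)$ for $M\geq7$. For $M=5$, $F(x_3)<2<\frac{10}\pi$. For $M=3$ only $k=1$ occurs.

Finally $F(x_1)/x_1=\kappa^2\cot^2x_1\leq\kappa^2(2M/\pi)^2$, so~\eqref{eq:prime} follows from~\eqref{eq:LM} and the Cauchy--Schwarz inequality. The last claim follows from Theorem~\ref{th:main}(b) and Example~\ref{ex:prime}.
\end{IEEEproof}

\subsection{$\Delta G(K;\bY)$ vs. $\Delta G(X_i;Y_i)$ and the Random Probing Model}

An evaluator may also rate each share by its own guessing advantage. Normalize the advantages as $g=\frac2M\Delta G(K;\bY)$ and $g_i=\frac2M\Delta G(X_i;Y_i)$. As in~\cite{BR}, a \emph{random probing} leakage consists of a random state, independent of the share, and of a deterministic function of the state and the share.

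\begin{theorem}\label{th:probing}
For $d\geq2$, the following bounds hold for arbitrary leakages.

(a) In every Abelian group, $2g\leq\prod_i2g_i$.

(b) For Boolean masking, put $N_i=2G(X_i|Y_i)-1$, and let $\Lambda\in\{1,2,4,\ldots,M/2\}$ satisfy $\Lambda\leq\max_iN_i\leq2\Lambda$. Then
\begin{equation}\label{eq:mgl}
2G(K|\bY)-1\geq2\Lambda-\Lambda\prod_i\min\bigl(1,\,2-N_i/\Lambda\bigr).
\end{equation}

(c) If $M$ is an odd prime, then $g\leq A_d(M)\prod_ig_i$, where
\begin{equation}\label{eq:Ad}
A_d(M)=\frac2{M^2}\sum_{\substack{0<k<M\\k\text{ odd}}}\cot^2x_k\Bigl(\frac{(-1)^{(k-1)/2}\,2M}{(M^2-1)\sin x_k}\Bigr)^d.
\end{equation}

Random probing leakages attain (a) for even $M$ and any $g_i\leq\frac12$, (b) for any $N_i\in[1,M]$, and (c) for any $g_i\leq\frac{M^2-1}{2M^2}$.
\end{theorem}

\begin{IEEEproof}
(a) By~\eqref{eq:gini}, for pmfs $p$ and $q$,
\begin{equation}\label{eq:sub}
\Gamma(p*q)=\Gamma\bigl(p*(q-\tfrac1M)\bigr)\leq\Gamma(p)\sum_x|q(x)-\tfrac1M|\leq\tfrac4M\Gamma(p)\Gamma(q).
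\end{equation}
Iterate and take expectations. For equality, fix a real $\chi\neq1$ and reveal $\chi(X_i)$ with probability $2g_i$.

(b) Round each $N_i$, independently and without bias, to one of the two adjacent powers of two, and call the result $\tilde N_i$. The right side of~\eqref{eq:mgl} is $\Psi(N_1,\ldots,N_d)\triangleq\E\max_i\tilde N_i$. In each variable, $\Psi$ is the linear interpolation of a convex function between powers of two, hence convex. By~\eqref{eq:lists}, $\E L_i=N_i$ and Jensen's inequality, it suffices to show that $2G(\sU_{\ell_1}*\cdots*\sU_{\ell_d})-1\geq\Psi(\ell_1,\ldots,\ell_d)$.

Take $\Lambda$ for these $\ell_i$. Deleting the factors with $\ell_i<\Lambda$ cannot increase $G$, which is concave and translation invariant. The other factors live in the subgroup $\{0,\ldots,2\Lambda-1\}$, where twice the normalized advantage of a pmf is $2-(2G-1)/\Lambda$. The claim is then~\eqref{eq:sub}, iterated in this subgroup.

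For equality, reveal $\tilde N_i$ and all but the last $\log_2\tilde N_i$ bits of $X_i$. The posterior of $K$ is then uniform on $\max_i\tilde N_i$ values.

(c) For $\ell_i<M$ put $Q(\ell_1,\ldots,\ell_d)=D(\ell_1,\ldots,\ell_d)/\prod_i(M-\ell_i)$. This is $\Gamma$ of a convolution of indicators of intervals, divided by $\prod_i\ell_i(M-\ell_i)$. Complementing an interval changes the convolution into a constant minus itself. So $Q$ is invariant under $\ell_i\mapsto M-\ell_i$. Let $m=\frac{M-1}2$. We show that replacing any $\ell_i$ by $m$ does not decrease $Q$. By Lemma~\ref{lem:D}, it suffices to do so for $d=2$.

For $\ell'\leq\ell\leq m$, the convolution of the two indicators is a sum of indicators of nested sets of sizes $\ell+\ell'-1,\ell+\ell'-3,\ldots,\ell-\ell'+1$. The seminorm $\Gamma$ is additive over nested sets and equals $\frac12s(M-s)$ on a set of size $s$. Summing,
\begin{equation}
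Q(\ell,\ell')=\frac{3\ell(M-\ell)+1-\ell'^2}{6\,\ell(M-\ell)(M-\ell')}.
\end{equation}
This is nondecreasing in $\ell$. Its derivative in $\ell'$ has the sign of $3\ell(M-\ell)+1-\ell'^2-2\ell'(M-\ell')\geq\ell'(M-2\ell')+1>0$. By symmetry, $Q$ is nondecreasing in each variable on $\{1,\ldots,m\}^2$, as required.

Thus $D(\ell_1,\ldots,\ell_d)\leq Q(m,\ldots,m)\prod_i(M-\ell_i)$, with equality if all $\ell_i\in\{m,m+1,M\}$. Insert this in~\eqref{eq:lists} and use $\E(M-L_i)=Mg_i$. Formula~\eqref{eq:D}, with $\sin2mx_k=(-1)^{(k-1)/2}\cos x_k$, gives the constant~\eqref{eq:Ad}.

For equality, reveal with probability $\frac{2M^2}{M^2-1}g_i$ whether $X_i\in\{0,\ldots,m-1\}$.
\end{IEEEproof}

\begin{remark}
One has $A_2(M)=\frac{4M^2}{3(M^2-1)}$. As $M\to\infty$, dominated convergence gives
\begin{equation}
A_d(M)\to\frac8{\pi^2}\Bigl(\frac4\pi\Bigr)^d\sum_{j\geq0}\frac{(-1)^{jd}}{(2j+1)^{d+2}}.
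\end{equation}
This is $\frac43,\frac53,\frac{32}{15}$ for $d=2,3,4$, against $2,4,8$ in groups of even order. Part (a) is the guessing analog of the amplification bound for total variation in~\cite{DFS16}. The role of half-intervals is familiar from the study of one-bit leakages in prime fields~\cite{BDIR,FMMOS}.
\end{remark}

\section{Conclusion}

We determined the largest guessing advantage on a masked secret in terms of the leakages of its shares: exactly for Boolean masking with $\alpha=\rho=1$, exactly for small leakages in Abelian groups of even order, and to first order in Abelian groups of odd order. With two or more shares, the worst small leakage concentrates on a single character. In odd order no nontrivial character is real, so the leaked information has to be divided between a character and its conjugate. This is why odd-order masking has a better worst case than Boolean masking even at high noise.

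It remains to find the exact curve in odd order, and the optimal bound for large leakages when $(\alpha,\rho)\neq(1,1)$. Our results concern one sharing of the secret. Repeated executions with fresh masks are also left open.

\begin{thebibliography}{99}

\bibitem{chari}
S.~Chari, C.~S. Jutla, J.~R. Rao, and P.~Rohatgi, ``Towards sound approaches to counteract power-analysis attacks,'' in \emph{CRYPTO}, 1999.

\bibitem{massey}
J.~L. Massey, ``Guessing and entropy,'' in \emph{IEEE ISIT}, 1994, p.~204.

\bibitem{arikan}
E.~Arikan, ``An inequality on guessing and its application to sequential decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~1, pp.~99--105, 1996.

\bibitem{BR}
J.~Béguinot and O.~Rioul, ``What can information guess? Guessing advantage vs. Rényi entropy for small leakages,'' arXiv:2401.17057, 2024.

\bibitem{DFS15}
A.~Duc, S.~Faust, and F.-X. Standaert, ``Making masking security proofs concrete,'' in \emph{EUROCRYPT}, 2015, pp.~401--429.

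\bibitem{ito}
A.~Ito, R.~Ueno, and N.~Homma, ``On the success rate of side-channel attacks on masked implementations,'' in \emph{ACM CCS}, 2022, pp.~1521--1535.

\bibitem{MRS}
L.~Masure, O.~Rioul, and F.-X. Standaert, ``A nearly tight proof of Duc et al.'s conjectured security bound for masked implementations,'' in \emph{CARDIS}, 2022, pp.~69--81.

\bibitem{cosade}
J.~Béguinot, W.~Cheng, S.~Guilley, Y.~Liu, L.~Masure, O.~Rioul, and F.-X. Standaert, ``Removing the field size loss from Duc et al.'s conjectured bound for masked encodings,'' in \emph{COSADE}, 2023, pp.~86--104.

\bibitem{WZ}
A.~D. Wyner and J.~Ziv, ``A theorem on the entropy of certain binary sequences and applications I,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, pp.~769--772, 1973.

\bibitem{JA}
V.~Jog and V.~Anantharam, ``The entropy power inequality and Mrs.~Gerber's lemma for groups of order $2^n$,'' in \emph{IEEE ISIT}, 2013, pp.~594--598.

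\bibitem{hirche}
C.~Hirche, ``Rényi bounds on information combining,'' in \emph{IEEE ISIT}, 2020, pp.~2297--2302.

\bibitem{liu}
Y.~Liu, J.~Béguinot, W.~Cheng, S.~Guilley, L.~Masure, O.~Rioul, and F.-X. Standaert, ``Improved alpha-information bounds for higher-order masked cryptographic implementations,'' in \emph{IEEE ITW}, 2023.

\bibitem{maxleak}
J.~Béguinot, Y.~Liu, O.~Rioul, W.~Cheng, and S.~Guilley, ``Maximal leakage of masked implementations using Mrs.~Gerber's lemma for min-entropy,'' in \emph{IEEE ISIT}, 2023, arXiv:2305.06276.

\bibitem{DFS16}
S.~Dziembowski, S.~Faust, and M.~Skórski, ``Optimal amplification of noisy leakages,'' in \emph{TCC 2016-A}, 2016.

\bibitem{BDIR}
F.~Benhamouda, A.~Degwekar, Y.~Ishai, and T.~Rabin, ``On the local leakage resilience of linear secret sharing schemes,'' in \emph{CRYPTO}, 2018.

\bibitem{MMMS}
L.~Masure, P.~Méaux, T.~Moos, and F.-X. Standaert, ``Effective and efficient masking with low noise using small-Mersenne-prime ciphers,'' in \emph{EUROCRYPT}, 2023, pp.~596--627.

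\bibitem{FMMOS}
S.~Faust, L.~Masure, E.~Micheli, M.~Orlt, and F.-X. Standaert, ``Connecting leakage-resilient secret sharing to practice: Scaling trends and physical dependencies of prime field masking,'' in \emph{EUROCRYPT}, 2024.

\bibitem{lev}
V.~F. Lev, ``Linear equations over $\mathbb F_p$ and moments of exponential sums,'' \emph{Duke Math. J.}, vol.~107, pp.~239--263, 2001.

\bibitem{HRY}
S.~Huczynska, F.~Rakhmonov, and C.~H. Yip, ``Majorization and additive tuples in $\mathbb Z_2^n$,'' arXiv:2609.07855, 2026.

\bibitem{duren}
P.~L. Duren, \emph{Univalent Functions}. Springer, 1983.

\bibitem{arimoto}
S.~Arimoto, ``Information measures and capacity of order $\alpha$ for discrete memoryless channels,'' in \emph{Topics in Information Theory}, Colloq. Math. Soc. J.~Bolyai, vol.~16, 1977, pp.~41--52.

\bibitem{MWW}
M.~Madiman, L.~Wang, and J.~O. Woo, ``Entropy inequalities for sums in prime cyclic groups,'' \emph{SIAM J. Discrete Math.}, vol.~35, no.~3, pp.~1628--1649, 2021 (numbering as in arXiv:1710.00812).

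\end{thebibliography}

\end{document}
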